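\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\hq}{\widehat q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf\Large Least squares in a diffusion model for transdermal alcohol monitoring: sharp design conditions, global estimation, and discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\footnotetext{Key words and phrases: nonlinear least squares, diffusion model, blood alcohol, nearly singular design, Galerkin approximation}

\begin{abstract}
We study least squares calibration of the diffusion model that links blood and skin alcohol levels. For a fixed matrix approximation of the model, Allayioti et al.\ proved that a consistent, asymptotically normal root exists when the smallest eigenvalue $\lambda$ of the information matrix grows linearly in the number $m$ of readings. We determine the growth that is needed, for the approximation and for the partial differential equation itself. If the mean signal does not vanish, the threshold for a consistent root is $(\log m/\log\log m)^4$ for matrix models and $(\log m)^4$ for the equation. The threshold for normality is $\sqrt m$ for both. Examples within the models show that these thresholds cannot be lowered. For regularly sampled episodes with nonnegative blood alcohol curves of any shape, we prove that no hypothesis on the information is required, and that the root is the global minimizer. In that setting a Galerkin scheme with $k$ elements preserves the limit law if $k^4/m\to\infty$, and in general only then.
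\end{abstract}

\section{Introduction and background}

A wearable biosensor records the transdermal alcohol concentration (TAC) at the skin, whereas the quantity of interest is the alcohol concentration in the blood or breath (BrAC). The two are linked by a diffusion equation with two parameters, a diffusivity and a gain, which change with the subject and the device. These parameters are estimated by least squares from calibration episodes in which the BrAC curve is known. All later inference on BrAC inherits the error of this step.

\citet{SLR} and \citet{ALR} estimate the distribution of the parameters over a population, and prove convergence of finite dimensional approximations. The sampling theory for a single subject is due to \citet{A}. Their main result, Theorem 3.1, provides a consistent sequence of roots of the least squares equations, which is asymptotically normal for i.i.d.\ errors with more than two moments. It assumes that the data come from a fixed matrix approximation of the equation, and that the information matrix, divided by the number $m$ of readings, has a positive definite limit. Three questions remain. How much information is needed? Do ordinary experiments supply it, and is the consistent root then the least squares minimizer? And what happens when the data follow the equation rather than its approximation?

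In this paper we answer these questions. Let $\lambda$ be the smallest eigenvalue of the information matrix, so that the earlier hypothesis forces $\lambda\asymp m$. Our main result replaces that hypothesis by the following ones, where $\gg$ means that the ratio tends to infinity.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Conclusion & Matrix model & Exact equation\\ \hline
Consistent root, nonvanishing signal & $\lambda\gg(\log m/\log\log m)^4$ & $\lambda\gg(\log m)^4$\\
Consistent root, any signal & $\lambda\gg m^{1/3}$ & $\lambda\gg m^{1/3}$\\
Asymptotic normality & $\lambda\gg m^{1/2}$ & $\lambda\gg m^{1/2}$\\ \hline
\end{tabular}
\end{center}
The first two rows are special cases of one criterion, which for matrix models is sharp at every signal level. For the exact equation we prove that the first and third rows are sharp, using bounded nonnegative BrAC curves. We make no such claim for its second row. The other two questions are settled for regularly sampled episodes, with no restriction on the shape of the BrAC curves.

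The paper is arranged as follows. Sections \ref{sec:model} and \ref{sec:ls} describe the model and the estimator. Section \ref{sec:gen} treats a general regression model with one nonlinear parameter and a gain. Section \ref{sec:app} contains the main result, Theorem \ref{thm:main}, and its converse, Theorem \ref{thm:sharp}. Section \ref{sec:global} concerns the global minimizer, and Section \ref{sec:disc} the effect of discretization.

\subsection{Diffusion model}\label{sec:model}

Write $q=(a,b)$ for the diffusivity and the gain, called $(q_1,q_2)$ by \citet{A}. Given a BrAC curve $\mu$, the concentration $x(t,\zeta)$ at time $t$ and depth $\zeta\in[0,1]$ satisfies
\begin{equation}\label{pde}
\partial_tx=a\,\partial_\zeta^2x,\qquad a\,\partial_\zeta x(t,1)=b\mu(t),\qquad a\,\partial_\zeta x(t,0)=x(t,0),\qquad x(0,\cdot)=0 .
\end{equation}
Taking Laplace transforms in $t$ shows that the TAC $x(t,0)$ equals
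\begin{equation}\label{conv}
f_\mu(t;q)=b\int_0^tK(u;a)\mu(t-u)\,du,
\end{equation}
where
\begin{equation}\label{laplace}
\int_0^\infty e^{-st}K(t;a)\,dt=\frac1{\Delta(s,a)},\qquad
\Delta(s,a)=\cosh\sqrt{s/a}+\sqrt{as}\,\sinh\sqrt{s/a}.
\end{equation}
We call this the \emph{heat model}. Its parameter space is $(0,\infty)^2$. A \emph{matrix model} is \eqref{conv} with
\begin{equation}\label{matrix}
K(t;a)=\mathsf C e^{t(a\mathsf D+\mathsf E)}\mathsf F
\end{equation}
for fixed real matrices $\mathsf C,\mathsf D,\mathsf E,\mathsf F$ of conformable sizes, and parameter space $\R\times(0,\infty)$. This is the class treated by \citet{A}.

\subsection{Nonlinear least squares estimation}\label{sec:ls}

In episode $i=1,\dots,n$ the BrAC curve $\mu_i$ is known on $[0,T_i]$, and we observe
\[
y_{ij}=f_{\mu_i}(t_{ij};q_0)+\epsilon_{ij},\qquad 0\le t_{i1}\le\dots\le t_{im_i}\le T_i,
\]
where $q_0=(a_0,b_0)$. The curves and times form the design, which is nonrandom. It may depend arbitrarily on an index $\ell$, usually suppressed, and $m=\sum_im_i\to\infty$ as $\ell\to\infty$. As in the earlier theorem, we assume throughout that $T_i\le T$ and $\|\mu_i\|_1\le M_0$ for constants $T$ and $M_0$, and that the errors are uncorrelated with mean zero and variance $\sigma^2\in(0,\infty)$. When the errors are called i.i.d., their law does not depend on $\ell$.

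Stacking the readings gives
\begin{equation}\label{model}
y=f(q_0)+\epsilon\in\R^m,\qquad f(q)=b\,h(a).
\end{equation}
Let $Q(q)=\frac12\|y-f(q)\|^2$. A \emph{root} is a solution of $\nabla Q(q)=0$ in the parameter space. A \emph{sequence of roots} is a sequence of random points that are roots with probability tending to one. Let $X(q)$ be the $m\times2$ Jacobian of $f$, and put
\[
X=X(q_0),\qquad \I=X^\top X,\qquad \lambda=\lambda_{\min}(\I),\qquad R=\|h(a_0)\|,\qquad r=R/\sqrt m .
\]
Thus $\I/m$ is the matrix $\Gamma_\ell$ of \citet{A}, and $b_0r$ is the root mean square of the noiseless TAC readings. Note that $\lambda\le R^2=mr^2$. The letters $c$ and $C$ denote positive constants that do not depend on $\ell$ and may change between occurrences.

\section{Least squares roots: Existence, consistency, and limiting distribution}\label{sec:gen}

In this section $h$ in \eqref{model} is a general analytic curve. The classical normal limits of \citet{J} and \citet{W} require a scalar multiple of $\I$ to have a positive definite limit. The same hypothesis underlies the asymptotic ellipsoids reviewed by \citet{SKC}, who construct exact resampling regions for separable models as an alternative.

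The closest work on consistency under slowly growing information is that of \citet{W}, \citet{PR}, \citet{P} and \citet{Ja}. Those results assume that $\|f(q)-f(q_0)\|$ is large for $q$ away from $q_0$. Theorem \ref{thm:cons} assumes a lower bound only on the information at the single point $q_0$, and derives the separation from it. Theorem \ref{thm:norm} is of a more familiar type. Its hypothesis makes the curvatures of \citet{BW} negligible, and corresponds to the requirement of rates faster than $m^{1/4}$ in \citet{AR}. Its proof follows the pattern of \citet{FK}. For normality, our contribution is to show that the diffusion model admits no weaker growth condition.

\subsection{Set up and summary of results}

\begin{assumption}\label{ass}
There are constants $\rho_0,C_0>0$ and numbers $\rho=\rho_\ell\ge\rho_0$ such that each coordinate $h_j$ of $h$ is holomorphic in a neighborhood of the disc $|z-a_0|\le\rho$, and
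\[
|h_j(z)|\le C_0\ \text{ for }|z-a_0|\le\rho_0,\qquad |h_j(z)|\le C_0\sqrt m\ \text{ for }|z-a_0|\le\rho .
\]
\end{assumption}

Near $a_0$ the curve $h$ behaves like a polynomial whose degree is of order
\begin{equation}\label{d}
d=1+\frac{\log m}{\log(2+\rho/r)} .
\end{equation}
We show that $\lambda r\gg d^4$ gives consistency, and that $\lambda\gg\sqrt m$ gives normality.

Let $B_0$ be the closed ball about $q_0$ of radius $\min(\rho_0,b_0)/2$. Let $\hq$ be the root in $B_0$ nearest to $q_0$, with ties broken lexicographically, or a fixed point outside $B_0$ if there is no such root. A consistent sequence of roots exists exactly when $\hq\to_pq_0$.

Assumption \ref{ass} gives $r\le C_0$. By Cauchy's estimates, the derivatives of the coordinates of $f$ of any fixed order are uniformly bounded on $B_0$. Also, for a nonrandom $C^1$ curve $F$ in $\R^m$, defined on an interval of length $L$, the fundamental theorem of calculus gives
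\begin{equation}\label{ftc}
\E\sup_a|\ip{\epsilon}{F(a)}|\le\sigma\Big(\sup_a\|F(a)\|+L\sup_a\|F'(a)\|\Big).
\end{equation}

\subsection{Consistency and asymptotic normality}

The next proof eliminates the gain as in \citet{GP}, and combines Taylor truncation with A.~A.~Markov's inequality, a standard device of approximation theory. The inequality states that a polynomial $p$ of degree at most $N$ satisfies $\max|p'|\le(2N^2/\delta)\max|p|$ on any interval of length $\delta$ \citep[see][]{BE}.

\begin{theorem}\label{thm:cons}
Under Assumption \ref{ass}, if $\lambda r/d^4\to\infty$, then
\[
\hq-q_0=O_p(\eta_\ell),\qquad\text{where}\qquad \eta_\ell=\frac{d^2}{\sqrt\lambda}+\frac{d^4}{\lambda r}\to0 .
\]
\end{theorem}

\begin{proof}
Since $r\le C_0$, we have $\eta_\ell\to0$. Translate so that $a_0=0$, and write
\[
h(a)=\phi(a)h(0)+G(a),\qquad G(a)\perp h(0),\qquad A=\|G'(0)\| .
\]
Then $\phi(0)=1$, $G(0)=0$, and $|\phi''|\le\|h''\|/R\le C/r$ near $0$. As $G'(0)=X(1/b_0,-\phi'(0))^\top$, we have $A^2\ge\lambda(b_0^{-2}+\phi'(0)^2)$.

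Fix $x\ge1$, on which the constants in $O$ and $O_p$ may depend. Put $N=\lceil4d\rceil$ and $\delta=4N^2x/A$. Then $(1+|\phi'(0)|)\delta=O(d^2/\sqrt\lambda)$ and $\delta^2/r=O(\eta_\ell)$, so
\begin{equation}\label{phi}
\delta=O(\eta_\ell),\qquad \sup_{|a|\le\delta}|\phi(a)-1|=O(\eta_\ell).
\end{equation}
Since $r/\delta^2\to\infty$, while $\rho$ and $\rho/r$ are bounded below, eventually $(\rho/\delta)^2\ge4+\rho/r$. Hence $\delta/\rho\le1/2$ and $(\delta/\rho)^N\le(2+\rho/r)^{-2d}\le m^{-2}$. The $i$th Taylor coefficient of $h$ has norm at most $C_0m\rho^{-i}$. The Taylor polynomial $P$ of degree $N$ therefore satisfies
\begin{equation}\label{taylor}
\sup_{|a|\le\delta}\|h(a)-P(a)\|\le C_0/m .
\end{equation}

Let $e=G'(0)/A$. The polynomial $\ip{P(a)}{e}$ has derivative $A$ at $0$. By Markov's inequality, its modulus reaches $A\delta/(2N^2)=2x$ on each of $[-\delta,0]$ and $[0,\delta]$. As $\ip{h}{e}=\ip{G}{e}$, \eqref{taylor} shows that for large $\ell$ the norm $\|G\|$ exceeds $x$ somewhere on each interval. Let $a_-<0<a_+$ be the points nearest $0$ at which $\|G\|=x$. These points are nonrandom. By \eqref{phi} and $R^2\ge\lambda$, uniformly on $[a_-,a_+]$,
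\begin{equation}\label{hnorm}
\|h(a)\|^2=R^2\phi(a)^2+\|G(a)\|^2=R^2(1+O(\eta_\ell)).
\end{equation}

Put $u(a)=h(a)/\|h(a)\|$, $\Lambda(a)=\ip{y}{u(a)}$ and $v_\pm=u(0)-u(a_\pm)$. Then
\[
\Lambda(0)-\Lambda(a_\pm)=\tfrac12b_0R\|v_\pm\|^2+\ip{\epsilon}{v_\pm},\qquad
R\|v_\pm\|\ge\frac{Rx}{\|h(a_\pm)\|}\ge\frac x2 .
\]
By Chebyshev's inequality, both differences are positive with probability at least $1-32\sigma^2/(b_0x)^2$. On that event a maximizer $\tilde a$ of $\Lambda$ over $[a_-,a_+]$ is an interior point.

Let $\Pi$ be the orthogonal projection on the span of the coefficients of $P$, so that $\E\|\Pi\epsilon\|^2\le\sigma^2(N+1)$. By \eqref{taylor},
\[
|\ip{\epsilon}{h(\tilde a)}|\le\|\Pi\epsilon\|\,\|h(\tilde a)\|+C_0\|\epsilon\|/m=O_p(R\sqrt d).
\]
With \eqref{phi} and \eqref{hnorm} this gives
\[
\tilde b:=\frac{\ip{y}{h(\tilde a)}}{\|h(\tilde a)\|^2}
=\frac{b_0R^2\phi(\tilde a)+\ip{\epsilon}{h(\tilde a)}}{\|h(\tilde a)\|^2}=b_0+O_p(\eta_\ell).
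\]
Now $\inf_{b>0}2Q(a,b)=\|y\|^2-\max(\Lambda(a),0)^2$. So when $\tilde b>0$ and $\tilde a$ is interior, $(\tilde a,\tilde b)$ minimizes $Q$ over $(a_-,a_+)\times(0,\infty)$, and is a root. As $x$ is arbitrary, the theorem follows.
\end{proof}

\begin{theorem}\label{thm:norm}
Under Assumption \ref{ass}, suppose that $\kappa=\sqrt m/\lambda\to0$. There is $c>0$ such that, with probability tending to one, $\hq$ is the unique root in the ball $\|q-q_0\|\le c\sqrt{\lambda/m}$. Moreover, with $\xi=\I^{-1/2}X^\top\epsilon$,
\[
\I^{1/2}(\hq-q_0)=\xi+O_p(\kappa),\qquad \I^{-1/2}X(\hq)^\top X(\hq)\I^{-1/2}=I_2+O_p(\kappa).
\]
If the errors are i.i.d., then $\xi\to_d\mathcal N(0,\sigma^2I_2)$.
\end{theorem}

\begin{proof}
For small $c$ the ball lies in $B_0$. By \eqref{ftc}, $W=\sup_{B_0}\|\nabla^2\ip{\epsilon}{f(q)}\|$ is $O_p(\sqrt m)$. Also $\E\|\xi\|^2=2\sigma^2$. We may therefore work on the event that $W\le\lambda/4$ and $2\|\xi\|<c/\kappa$.

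Write $p=q-q_0$ and $v=\I^{1/2}p$, so that $\|Xp\|=\|v\|\ge\sqrt\lambda\|p\|$. In the ball, both $f(q)-f(q_0)$ and $X(q)p$ differ from $Xp$ by at most $C\sqrt m\|p\|^2\le Cc\|v\|$ in norm. For small $c$ it follows that
\[
p^\top\nabla Q(q)=\ip{f(q)-f(q_0)-\epsilon}{X(q)p}
\ge\tfrac34\|v\|^2-\|\xi\|\|v\|-W\|p\|^2\ge\|v\|\big(\tfrac12\|v\|-\|\xi\|\big).
\]
On the boundary of the ball $\|v\|\ge c/\kappa$, so this quantity is positive, and $Q$ has an interior minimum. Further, every root in the ball lies in the ellipse $\|v\|\le2\|\xi\|$, which is contained in the ball.

Uniformly on this ellipse, $\|(X(q)-X)\I^{-1/2}\|=O_p(\kappa)$ and $\|f(q)-f(q_0)\|=O_p(1)$. As $X\I^{-1/2}$ has orthonormal columns, the Hessian of $Q$ with respect to $v$ is $I_2+O_p(\kappa)$ there. The gradient at $v=0$ is $-\xi$. Uniqueness and both expansions follow. Finally, the rows of $X\I^{-1/2}$ have norms at most $C/\sqrt\lambda\to0$, so Lindeberg's theorem applies to $\xi$.
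\end{proof}

\subsection{Examples}

Our counterexamples have regression vectors that lie in a plane, where the roots can be found explicitly.

\begin{lemma}\label{lem:plane}
Let the errors be i.i.d.\ $\mathcal N(0,1)$, let $b_0=1$, and let $e_1,e_2\in\R^m$ be orthonormal. Suppose that on a fixed open interval $\mathcal A\ni a_0$,
\begin{equation}\label{plane}
h(a)=\omega(a)\big(Re_1+g(a)e_2\big)
\end{equation}
for smooth functions with $\omega>0$, $g'\ne0$, $\omega(a_0)=1$, $g(a_0)=0$ and $\omega'(a_0)=O(1)$, and that $R\to\infty$. Then $\lambda\asymp\min\{g'(a_0)^2,R^2\}$, and the following hold.

(a) For each $C_1>0$, with probability bounded away from zero, every root with $a\in\mathcal A$ has $g(a)>C_1$ and $b\,\omega(a)\le1$.

(b) Suppose $g=\sqrt{\lambda_*}\,g_0$, where $g_0$ is fixed, $g_0'(a_0)=1$, $\lambda_*\to\infty$ and $\lambda_*=O(\sqrt m)$. Suppose also that for some $c>0$ and one fixed choice of sign,
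\begin{equation}\label{curv}
\pm R\big\{1/\omega(a)-1+\omega'(a_0)(a-a_0)\big\}\ge c\sqrt m\,(a-a_0)^2
\end{equation}
whenever $|a-a_0|\le c$ and $|\omega(a)-1|\le c$. Then no sequence of roots $\tilde q$ satisfies $\I^{1/2}(\tilde q-q_0)\to_d\mathcal N(0,I_2)$.
\end{lemma}

\begin{proof}
The columns of $X$ are $g'(a_0)e_2+\omega'(a_0)Re_1$ and $Re_1$, which gives the order of $\lambda$. For $a\in\mathcal A$ the columns of $X(q)$ span the same plane as $e_1,e_2$. Hence, with $Z_i=\ip{\epsilon}{e_i}$, a root satisfies
\begin{equation}\label{exact}
b\,\omega(a)=1+Z_1/R,\qquad b\,\omega(a)g(a)=Z_2 .
\end{equation}
For (a), take the event $\{-1\le Z_1\le0,\ Z_2>C_1\}$.

For (b), suppose that such a sequence $\tilde q=(\tilde a,\tilde b)$ exists. It is consistent, since $\lambda\to\infty$. So \eqref{exact} gives $\omega(\tilde a)\to_p1$ and $\sqrt{\lambda_*}(\tilde a-a_0)=Z_2+o_p(1)$. As $\I^{-1/2}X^\top e_1$ is a unit vector, $S=\ip{e_1}{X(\tilde q-q_0)}\to_d\mathcal N(0,1)$. But by \eqref{exact},
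\[
S=Z_1/\omega(\tilde a)+R\big\{1/\omega(\tilde a)-1+\omega'(a_0)(\tilde a-a_0)\big\},
\]
so $\pm S\ge\pm Z_1+c'Z_2^2+o_p(1)$ for some $c'>0$. Thus $\liminf P(\pm S>0)>1/2$, a contradiction.
\end{proof}

To use part (a) we need a monotone $g$ that is steep at $a_0$ but stays small on one side of it. The classical Christoffel kernel provides one.

\begin{lemma}\label{lem:poly}
For each $N\ge1$ there is a real polynomial $p_N$ of degree at most $2N-2$ such that $p_N(0)=1$, $p_N\ge1/(2N^2)$ on $\R$, $\int_0^1p_N\le2/N^2$, and the absolute values of its coefficients sum to at most $64^{N-1}$.
\end{lemma}

\begin{proof}
The shifted Legendre polynomials $L_i(x)=\sum_j\binom ij\binom{i+j}j(-x)^j$ are orthogonal on $[0,1]$, with $L_i(0)=1$ and $\int_0^1L_i^2=1/(2i+1)$. Their absolute coefficient sums are at most $8^i$. Put $S_N=N^{-2}\sum_{i<N}(2i+1)L_i$, so that $S_N(0)=1$ and $\int_0^1S_N^2=N^{-2}$. Take $p_N=(S_N^2+N^{-2})/(1+N^{-2})$.
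\end{proof}

\section{Application to the diffusion model}\label{sec:app}

We return to the setting of Section \ref{sec:ls}, and set
\[
d=1+\frac{\log m}{\log(2+r^{-1}\log m)}\ \text{ for a matrix model},\qquad
d=1+\frac{\log m}{\log(2+r^{-1})}\ \text{ for the heat model}.
\]
The following is our main result.

\begin{theorem}\label{thm:main}
Consider the heat model or any matrix model.

(i) If $\lambda r/d^4\to\infty$, there is a consistent sequence of roots $\hq$, with
\[
\hq-q_0=O_p\Big(\frac{d^2}{\sqrt\lambda}+\frac{d^4}{\lambda r}\Big).
\]
If the errors are i.i.d., then also $\widehat\sigma^2=\|y-f(\hq)\|^2/m\to_p\sigma^2$. The hypothesis holds whenever $\lambda\gg m^{1/3}$. When $\liminf r>0$ it is equivalent to $\lambda\gg(\log m/\log\log m)^4$ for a matrix model, and to $\lambda\gg(\log m)^4$ for the heat model.

(ii) If $\lambda\gg\sqrt m$, then for some $c>0$, with probability tending to one, $\hq$ is the only root within distance $c\sqrt{\lambda/m}$ of $q_0$. If moreover the errors are i.i.d., then
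\begin{equation}\label{clt}
\I^{1/2}(\hq-q_0)\to_d\mathcal N(0,\sigma^2I_2),
\end{equation}
and $\|X(\hq)(\hq-q_0)\|^2/\widehat\sigma^2\to_d\chi^2_2$.
\end{theorem}

Suppose that $\I/m$ has a positive definite limit $\Gamma$. Then the radius in (ii) is bounded below, so every consistent sequence of roots agrees with $\hq$ with probability tending to one, and $\sqrt m(\hq-q_0)\to_d\mathcal N(0,\sigma^2\Gamma^{-1})$. For matrix models this special case is Theorem 3.1 of \citet{A}, here without the moment of order greater than two.

The next theorem shows that the growth conditions cannot be relaxed. It concerns the worst design with given $m$, $\lambda$ and $r$. A particular design may of course do better.

\begin{theorem}\label{thm:sharp}
Let $q_0=(1,1)$, let the errors be i.i.d.\ $\mathcal N(0,1)$, let $m\to\infty$ through even integers, and let $\lambda_*\to\infty$ be a given sequence.

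(i) Take the matrix model $K(t;a)=e^{at}$. Let $r_*\in(0,1]$ be any sequence with $\lambda_*\le mr_*^2$, and let $d_*$ be the value of $d$ at $r=r_*$. If $\lambda_*r_*/d_*^4$ is bounded, there are designs with $r=r_*$ and $\lambda\asymp\lambda_*$ that have no consistent sequence of roots. If $\lambda_*/\sqrt m$ is bounded, there are designs with $r=r_*$ and $\lambda\asymp\lambda_*$ for which no sequence of roots satisfies \eqref{clt}.

(ii) Take the heat model. If $\lambda_*/(\log m)^4$ is bounded, there are designs with $0\le\mu_i\le2$, $r\asymp1$ and $\lambda\asymp\lambda_*$ that have no consistent sequence of roots, and for which no estimator is consistent at every parameter value. If $\lambda_*/\sqrt m$ is bounded, there are designs with $0\le\mu_i\le2$, $r\asymp1$ and $\lambda\asymp\lambda_*$ for which no sequence of roots satisfies \eqref{clt}.
\end{theorem}

The model in (i) is the one used in the first simulation of \citet{A}. The curves in (i) may change sign, as their theorem permits. The choice $\lambda_*=m^{1/3}$, $r_*=m^{-1/3}$ shows that the exponent $1/3$ is sharp for matrix models.

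We first collect the properties of the heat kernel. Part (b) below is the analogue of the representation of diffusion hitting times in \citet{Kent}. Put $K(t;\infty)=e^{-t}$ for $t>0$. All kernels vanish for $t<0$.

\begin{lemma}\label{lem:kernel}
In the heat model the following hold.

(a) $K(t;a)$ extends to a smooth function of $t\in\R$ and $|\arg a|<\pi/4$ that is holomorphic in $a$, and is bounded for $t\in\R$ and $a$ in compact sets. Formula \eqref{laplace} holds for these $a$ and $\Re s>0$.

(b) For $a>0$, $K(\cdot;a)$ is the density of a sum of independent exponential variables with rates $\alpha_j\in(a\pi^2(j-1)^2,a\pi^2j^2)$, $j\ge1$. For $t>0$ we have $0<K(t;a)\le1$, the function $e^tK(t;a)$ is nondecreasing in $t$, and $K(t;a)\to K(t;\infty)$ as $a\to\infty$.

(c) Let $\tau>0$ and $0<a<a'\le\infty$. On $(0,\tau)$ the functions $\partial_a^jK(\cdot;a)$, $j=0,1,2$, are linearly independent, and so are $K(\cdot;a)$ and $K(\cdot;a')$.
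\end{lemma}

\begin{proof}
For $a>0$ the function $\Delta(\cdot,a)$ is entire of order $1/2$, and equals $1$ at $0$. Its zeros are the eigenvalues $s$ of the problem $a\varphi''=s\varphi$, $a\varphi'(0)=\varphi(0)$, $\varphi'(1)=0$. They are negative, because $s\int|\varphi|^2=-|\varphi(0)|^2-a\int|\varphi'|^2$. Thus they are $-\alpha_j=-a\theta_j^2$, where $\theta_j$ is the unique, simple, solution of $\cot\theta=a\theta$ in $((j-1)\pi,j\pi)$. Hadamard's factorization gives
\begin{equation}\label{prod}
\frac1{\Delta(s,a)}=\prod_{j\ge1}\frac{\alpha_j}{\alpha_j+s},
\end{equation}
which is the representation in (b). If $S$ is the sum of all the exponential variables but the first, then
\[
K(t;a)=\alpha_1\E\big[e^{-\alpha_1(t-S)};\,S\le t\big].
\]
Here $\alpha_1=\theta_1\cot\theta_1<1$, and $P(S\le t)>0$ for all $t>0$. As $a\to\infty$ we have $\theta_1\to0$, $\alpha_1\to1$ and $\E S\to0$. The rest of (b) follows.

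For (a), note that whenever $\Re z\ge0$ and $\Re Y\ge0$,
\begin{equation}\label{lower}
|\cosh z+Y\sinh z|=\tfrac12|(1+Y)e^z+(1-Y)e^{-z}|\ge|1+Y|\sinh\Re z .
\end{equation}
For $s\in i\R$ and $|\arg a|<\pi/4$, both $z=\sqrt{s/a}$ and $Y=az$ have arguments in $[-3\pi/8,3\pi/8]$. Since $\Delta(0,a)=1$, we obtain, locally uniformly in $a$,
\begin{equation}\label{decay}
|\Delta(s,a)|\ge c(1+|z|)e^{\Re z},\qquad \Re z\ge c|s|^{1/2}.
\end{equation}
Fourier inversion now gives the extension, and \eqref{laplace} extends by analytic continuation.

For (c), a bounded function that vanishes on $(0,\tau)$ has Laplace transform $O(e^{-\tau s})$ as $s\to+\infty$. On the other hand, \eqref{laplace} gives
\[
\partial_a^j\frac1{\Delta(s,a)}\sim\Big(\frac{\sqrt s}{2a^{3/2}}\Big)^j\frac{2e^{-\sqrt{s/a}}}{\sqrt{as}},
\]
and $K(\cdot;\infty)$ has transform $1/(1+s)$. Within each family in (c) the transforms have different orders, all larger than $e^{-\tau s}$. Hence no nontrivial combination vanishes on $(0,\tau)$.
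\end{proof}

The main step for Theorem \ref{thm:sharp}(ii) is to reproduce the polynomial $p_N$ by an input to the heat equation whose size is only exponential in $N$. We use the coordinate $x=a^{-1/2}-1$ near $a=1$, and put $w(x)=\int_0^1K(u;a)\,du$.

\begin{lemma}\label{lem:input}
In the heat model there are $\varrho\in(0,1/10]$ and an integer $M$ with the following property. For all large $N$, with $\nu=M^2N$, there is a real function $\psi$ on $[0,1]$ such that $\|\psi\|_\infty\le e^{2\nu}$, and such that $\gamma(x)=w(x)^{-1}\int_0^1K(u;a)\psi(u)\,du$ satisfies
\[
|e^{\nu x}\gamma'(x)-p_N(x)|\le e^{-N}\qquad\text{for }|x|\le\varrho/8 .
\]
\end{lemma}

\begin{proof}
Choose $\varrho\le1/10$ so that $|a-1|\le1/2$ and $w(x)\ne0$ for complex $|x|\le2\varrho$. Fix $M\ge10/\varrho$ and put $D=MN$. On power series use the submultiplicative norm $|\sum c_ix^i|_\varrho=\sum|c_i|\varrho^i$. A polynomial $P$ of degree at most $D$ satisfies
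\begin{equation}\label{bern}
|P'|_\varrho\le(D/\varrho)|P|_\varrho\le(\nu/10)|P|_\varrho .
\end{equation}
Define
\[
\tilde p=\sum_{i\ge0}\frac{p_N^{(i)}}{\nu^{i+1}},\qquad
\Psi=-\frac{(\nu+1+x)\,w\,\tilde p}{2(1+x)},\qquad
\mathcal TP=\sum_{i\ge0}\frac{P^{(i)}}{(\nu+1+x)^i}.
\]
Then $\nu\tilde p-\tilde p'=p_N$, and $|\Psi|_\varrho\le C64^N$ by \eqref{bern}. Since $|(\nu+1+x)^{-1}|_\varrho\le1/\nu$, \eqref{bern} also gives $|\mathcal TP-P|_\varrho\le|P|_\varrho/9$. So $\mathcal T$ followed by truncation at degree $D$ is invertible on real polynomials of degree at most $D$, with inverse of norm at most $9/8$. Hence there is such a polynomial $P$, with $|P|_\varrho\le C64^N$, for which $\mathcal TP-\Psi$ has no terms of degree at most $D$. Consequently
\begin{equation}\label{approx}
|\mathcal TP(x)-\Psi(x)|\le C64^N4^{-D}\qquad\text{for complex }|x|\le\varrho/4 .
\end{equation}

For $F$ holomorphic on the disc $|\eta-\nu|\le\nu/10$, let $\mathcal LF=P(-\partial_\eta)F|_{\eta=\nu}$. Since $j!(10/\nu)^j\le\varrho^j$ for $j\le D$, Cauchy's estimates give $|\mathcal LF|\le|P|_\varrho\sup|F|$. Set
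\[
\psi(u)=\mathcal L\big[e^{\eta-\eta^2u}\big].
\]
On the disc $\Re\eta^2\ge0.8\nu^2$, so $\|\psi\|_\infty\le C64^Ne^{1.1\nu}\le e^{2\nu}$ for large $N$.

With $\theta=1+x$ we have $2\theta\Delta(\eta^2,a)=(\theta+\eta)e^{\eta\theta}+(\theta-\eta)e^{-\eta\theta}$. For $|x|\le\varrho$ and $\eta$ in the disc, $\Re(\eta\theta)\ge0.79\nu$ and $|\eta x|\le0.11\nu$. The part of the integral \eqref{laplace} over $(1,\infty)$ is $O(e^{-0.8\nu^2})$ at $s=\eta^2$. Therefore, uniformly,
\[
\int_0^1K(u;a)e^{\eta-\eta^2u}\,du=\frac{2(1+x)e^{-\eta x}}{\eta+1+x}+O(e^{-\nu}).
\]
Apply $\mathcal L$, using Leibniz's rule in the form $P(-\partial_\eta)[e^{-\eta x}F]=e^{-\eta x}\sum_iP^{(i)}(x)(-\partial_\eta)^iF/i!$. The result is
\[
\int_0^1K(u;a)\psi(u)\,du=\frac{2(1+x)e^{-\nu x}}{\nu+1+x}\,\mathcal TP(x)+O(64^Ne^{-\nu}).
\]
By \eqref{approx}, $\gamma=e^{-\nu x}(-\tilde p+E)$, where $E$ is holomorphic and $O(64^N4^{-D})$ on $|x|\le\varrho/4$. Thus $e^{\nu x}\gamma'-p_N=E'-\nu E=O(\nu64^N4^{-D})$ on $|x|\le\varrho/8$. This suffices, as $D\ge100N$.
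\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem \ref{thm:main}]
In the heat model, Lemma \ref{lem:kernel}(a) and $\|\mu_i\|_1\le M_0$ give Assumption \ref{ass} with $\rho=\rho_0=a_0/2$. In a matrix model, $|K(t;a_0+z)|\le Ce^{T\|\mathsf D\||z|}$ for $t\le T$ and complex $z$. So the assumption holds with $\rho_0=1$ and $\rho=\max(1,c\log m)$. In both cases \eqref{d} is within constant factors of the present $d$, and Theorems \ref{thm:cons} and \ref{thm:norm} apply.

If $\liminf r>0$, then $r\asymp1$, which gives the two logarithmic conditions. Suppose next that $\lambda\gg m^{1/3}$. When $r\le m^{-1/6}$ we have $d\le7$ and $\lambda r\ge\lambda^{3/2}/\sqrt m\to\infty$. When $r>m^{-1/6}$ we have $\lambda r\ge m^{1/6}$ and $d=O(\log m)$. Hence $\lambda r/d^4\to\infty$.

Finally, $\|f(\hq)-f(q_0)\|=o_p(\sqrt m)$ by consistency, and $\|\epsilon\|^2/m\to_p\sigma^2$ for i.i.d.\ errors. Thus $\widehat\sigma^2\to_p\sigma^2$, and the $\chi^2_2$ limit follows from Theorem \ref{thm:norm}.
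\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Use $m$ episodes, each read once, at time $T$. Half have the curve $\psi_+(T-\cdot)$ and half have $\psi_-(T-\cdot)$, so the coordinates of $h(a)$ are $h_\pm(a)=\int_0^TK(u;a)\psi_\pm(u)\,du$. Let $e_1$ have all coordinates $m^{-1/2}$, and let $e_2$ have coordinates $\pm m^{-1/2}$ according to the group. Then \eqref{plane} says that $h_\pm=\omega\,(R\pm g)/\sqrt m$.

\emph{Part (i).} Multiplying $\psi_\pm(u)$ by $e^{-u}$ shifts $a$ by one, so we may construct the example at $a_0=0$. Put $R=r_*\sqrt m$ and $\delta=\sqrt{r_*}$. For an integer $N\ge1$, let $z(a)=N(e^{a/N}-1)$ and
\[
\omega(a)=\frac{e^a-1}{a}\Big(1+\frac{(e^a-1)^2}{r_*}\Big),\qquad
g(a)=\sqrt{\lambda_*}\int_0^{z(a)}p_N(x/\delta)\,dx .
\]
These satisfy the hypotheses of Lemma \ref{lem:plane} on $\mathcal A=\R$, with $\omega'(0)=1/2$ and $g'(0)^2=\lambda_*\le R^2$. Hence $\lambda\asymp\lambda_*$.

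The function $g$ is a linear combination of exponentials $e^{au}$ with $u\in[0,2]$. By Lemma \ref{lem:poly}, the sum $V$ of the absolute values of its coefficients satisfies
\[
V\le2N\sqrt{\lambda_*}\,(16N/\delta)^{2N-2}.
\]
As $(e^a-1)/a=\int_0^1e^{au}du$, the required $h_\pm$ arise from functions $\psi_\pm$ on $[0,5]$ with $\|\psi_\pm\|_1\le5(1+V/R)$. The design is therefore admissible provided $V=O(R)$. This holds for $N=1$.

For the first claim take $N=\max(1,\lfloor d_*/50\rfloor)\asymp d_*$. Suppose $N\ge2$, and put $L=\log(2+r_*^{-1}\log m)$. Then $100\le d_*\le2\log m/L$, which gives
\[
r_*\ge m^{-1/50},\qquad N\le\frac{\log m}{25L},\qquad \frac{16N}{\delta}\le e^L,\qquad \lambda_*\le Cm^{1/50}\log^4m .
\]
So $V\le\sqrt{\lambda_*}\,e^{2NL}\le\sqrt{\lambda_*}\,m^{2/25}=o(R)$, and the design is again admissible. Whenever $z(a)\le\delta$ we have $g(a)\le2\sqrt{\lambda_*r_*}/N^2\le C_1$, for a constant $C_1$. On the event of Lemma \ref{lem:plane}(a), every root thus has $e^a-1\ge z(a)>\delta$. It follows that $\omega(a)\ge2$ and $b\le1/2$, so no sequence of roots is consistent.

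For the second claim take $N=1$, so that $g=\sqrt{\lambda_*}(e^a-1)$. Then
\[
\frac1{\omega(a)}-1+\frac a2=\Big(\frac a{e^a-1}-1+\frac a2\Big)-\frac{(e^a-1)^2}{r_*\,\omega(a)}
\le\frac{a^2}{12}-\frac{a^2}{2r_*}
\]
when $|a|$ and $|\omega(a)-1|$ are small. This gives \eqref{curv}, and Lemma \ref{lem:plane}(b) applies.

\emph{Part (ii).} Take $T=1$. For the first claim use Lemma \ref{lem:input} with $N=\lfloor\log m/(10M^2)\rfloor$. Then $|\gamma(0)|\le\|\psi\|_\infty\le m^{1/5}$, so the functions
\[
\psi_\pm=1\pm\sqrt{\lambda_*/m}\,(\psi-\gamma(0))
\]
eventually take values in $[0,2]$. We obtain \eqref{plane} with
\[
\omega=w/w(0),\qquad R=w(0)\sqrt m,\qquad g=w(0)\sqrt{\lambda_*}\,(\gamma-\gamma(0)).
\]
By Lemmas \ref{lem:poly} and \ref{lem:input}, $\gamma'(0)\to1$, and on $|x|\le\varrho/8$ we have $\gamma'>0$ and $\gamma-\gamma(0)\le3/N^2$. Hence $\lambda\asymp\lambda_*$, and $g\le C_1$ on this fixed interval. By Lemma \ref{lem:plane}(a), with probability bounded away from zero there is no root with $|x|<\varrho/8$.

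Moreover, let $a_1$ correspond to $x=\varrho/8$. The fixed parameter $q'=(a_1,1/\omega(a_1))$ satisfies $\|f(q')-f(q_0)\|=g(a_1)\le C_1$. The total variation distance between the two Gaussian laws is then bounded away from one, so no estimator is consistent at both $q_0$ and $q'$.

For the second claim, Lemma \ref{lem:kernel}(c) shows that $\psi\mapsto(\int_0^1\partial_a^jK(u;1)\psi(u)\,du)_{j=0,1,2}$ maps $L^\infty[0,1]$ onto $\R^3$, and hence is open. We can therefore fix $\psi_0$ with values in $[1/2,3/2]$ such that $w_0(a)=\int_0^1K(u;a)\psi_0(u)\,du$ has $(1/w_0)''(1)\ne0$. We can also fix a bounded $\psi_1$ such that the corresponding integral $w_1$ has $w_1(1)=0$ and $w_1'(1)=1$. Take $\psi_\pm=\psi_0\pm\sqrt{\lambda_*/m}\,\psi_1$. Then \eqref{plane} holds near $a=1$ with $\omega=w_0/w_0(1)$, $R=w_0(1)\sqrt m$ and $g=\sqrt{\lambda_*}\,w_1/\omega$. Taylor's theorem gives \eqref{curv}, and Lemma \ref{lem:plane}(b) completes the proof.
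\end{proof}

\section{The global least squares estimator}\label{sec:global}

The root $\hq$ is defined by its distance from the unknown $q_0$. We now show that in ordinary experiments it is the global minimizer of $Q$, and that the information condition holds automatically. We ask only that alcohol be present some time before the end of each episode, and that the readings be regularly spread.

\begin{assumption}\label{ass:reg}
The data follow the heat model with $\mu_i\ge0$, and $n/m\to0$. There is $\tau>0$ such that in every episode $T_i>\tau$, $\int_0^{T_i-\tau}\mu_i\ge\tau$, and no gap between consecutive points of $0,t_{i1},\dots,t_{im_i},T_i$ exceeds $1/(\tau m_i)$.
\end{assumption}

For example, the assumption holds for equally spaced readings on one episode with any fixed nonnegative curve of positive area.

\begin{theorem}\label{thm:global}
Under Assumption \ref{ass:reg} we have $\lambda\asymp m$. With probability tending to one, $Q$ has a unique minimizer over $(0,\infty)^2$, and it equals $\hq$. In particular the minimizer is $\sqrt m$-consistent, and it satisfies \eqref{clt} when the errors are i.i.d.
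\end{theorem}

We use two classical results. The convolution theorem of \citet{T}, in its standard form for measures, says the following: if $F$ is locally integrable on $[0,\infty)$, $\mu$ is a finite measure there, and $F*\mu=0$ a.e.\ on $[0,S]$, then $\inf\operatorname{supp}F+\inf\operatorname{supp}\mu\ge S$. The Rademacher--Menshov inequality \citep[see][Chapter IV]{Doob} says that partial sums $S_j$ of centered uncorrelated variables with variances at most $\sigma^2$ satisfy $\E\max_{j\le p}S_j^2\le\sigma^2p\log_2^2(4p)$.

\begin{lemma}\label{lem:sep}
Under Assumption \ref{ass:reg} we have $\lambda\asymp m$, and for every $\eta>0$,
\[
\liminf_{\ell\to\infty}\ \inf\big\{\|f(q)-f(q_0)\|^2/m:\ q\in(0,\infty)^2,\ \|q-q_0\|\ge\eta\big\}>0 .
\]
\end{lemma}

\begin{proof}
For any fixed $m_0$, the episodes with $m_i<m_0$ contain $o(m)$ readings. So it suffices to prove uniform lower bounds for a single episode with $m_i$ large. For $F\ge0$, the condition on the gaps gives
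\begin{equation}\label{riemann}
m_i^{-1}\sum_jF(t_{ij})\ge\tau\int_0^{T_i}F(t)\,dt-o(1)\qquad\text{as }m_i\to\infty.
\end{equation}
This holds uniformly over any bounded family that is equicontinuous or has uniformly bounded variation.

Let $\mathcal M$ be the set of pairs $(S,\mu)$, where $S\in[\tau,T]$ and $\mu$ is a nonnegative measure on $[0,T]$ of mass at most $M_0$ with $\mu[0,S-\tau]\ge\tau$. It is compact under weak convergence, and contains every $(T_i,\mu_i)$. Put $H(\cdot;a)=K(\cdot;a)*\mu$. By Lemma \ref{lem:kernel}(b), $0\le H\le M_0$ and $e^tH(t;a)$ is nondecreasing. So these functions have uniformly bounded variation on $[0,T]$, and
\begin{equation}\label{Hlow}
H(t;a)\ge\tau e^{-T}K(\tau/2;a)\qquad\text{for }S-\tau/2\le t\le S .
\end{equation}
In particular, $c_1\le b_0H(\cdot;a_0)\le C_1$ on that interval, for positive constants $c_1,C_1$.

\emph{Small $a$.} On $[0,T]$, the density of the sum of the first $p$ exponential variables of Lemma \ref{lem:kernel}(b) lies between $Ae^{-\alpha_pT}u^{p-1}$ and $Au^{p-1}$, where $A=\alpha_1\cdots\alpha_p/(p-1)!$. As $H$ is the convolution of this density with a nonnegative measure,
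\[
H(t;a)\le e^{\alpha_pT}\big(1-\tau/(6T)\big)^{p-1}H(t';a)\qquad\text{for }t+\tau/6\le t'\le T .
\]
Choose $p$, and then $\underline a>0$, so that this factor is at most $c_1/(4C_1)$ for all $a\le\underline a$. For such $a$ and any $b>0$, either $bH(\cdot;a)\ge2C_1$ throughout $[S-\tau/6,S]$, or $bH(\cdot;a)\le c_1/2$ throughout $[S-\tau/2,S-\tau/3]$. By \eqref{riemann}, each of these intervals holds a fixed fraction of the readings. This gives the bound for $a\le\underline a$.

\emph{Large $b$.} The right side of \eqref{Hlow} is bounded below for $a\in[\underline a,\infty]$. So the bound also holds for $a\ge\underline a$ and $b\ge\bar b$, with $\bar b$ a large constant.

\emph{The remaining parameters.} The map $(S,\mu,a)\mapsto H(\cdot;a)1_{[0,S]}\in L^2[0,T]$ is continuous on $\mathcal M\times[\underline a,\infty]$. For finite $a$ this follows from Lemma \ref{lem:kernel}(a). It extends to $a=\infty$ because $K(\cdot;a)\to K(\cdot;\infty)$ in $L^2[0,T]$, so that $H(\cdot;a)\to H(\cdot;\infty)$ in $L^2[0,T]$ uniformly in $\mu$. If
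\[
\int_0^S\big(bH(t;a)-b_0H(t;a_0)\big)^2dt=0,
\]
then Titchmarsh's theorem gives $bK(\cdot;a)=b_0K(\cdot;a_0)$ on $(0,\tau)$, and so $q=q_0$ by Lemma \ref{lem:kernel}(c). By compactness, the integral is bounded below over $\mathcal M$ and over those $q\in[\underline a,\infty]\times[0,\bar b]$ with $\|q-q_0\|\ge\eta$. Now \eqref{riemann} completes the proof of the separation.

In the same way, $H(\cdot;a_0)$ and $\partial_aH(\cdot;a_0)$ are linearly independent in $L^2[0,S]$, so their Gram matrix is uniformly positive definite on $\mathcal M$. These functions form bounded equicontinuous families, and \eqref{riemann} yields $\lambda\ge cm$.
\end{proof}

\begin{lemma}\label{lem:noise}
Under Assumption \ref{ass:reg}, $Z=\sup_{a>0}|\ip{\epsilon}{h(a)}|/\|h(a)\|$ is $o_p(\sqrt m)$.
\end{lemma}

\begin{proof}
List the readings of episode $i$ in reverse order of time, as $t_1\ge\dots\ge t_{m_i}$. Put $S_j=\sum_{l\le j}e^{-t_l}\epsilon_l$ and $V_i=\max_j|S_j|/\sqrt j$. The Rademacher--Menshov inequality on dyadic ranges of $j$ gives $\E V_i^2\le C\log^3(2m_i)$. For every $a$, the numbers $v_j=e^{t_j}h_j(a)$ are nonnegative and nonincreasing. Summation by parts gives
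\[
\Big|\sum_j\epsilon_jh_j(a)\Big|\le V_i\sum_jv_j\big(\sqrt j-\sqrt{j-1}\big)
\le CV_i\Big(\log(2m_i)\sum_jh_j(a)^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality over episodes,
\[
\E Z^2\le C\sum_i\log^4(2m_i)\le C\sum_i\sqrt{m_i}\le C\sqrt{nm}=o(m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
For every $q$, the vector $F=f(q)-f(q_0)$ satisfies
\begin{equation}\label{basic}
Q(q)-Q(q_0)=\tfrac12\|F\|^2-\ip{\epsilon}{F}\ge\tfrac12\|F\|^2-Z\big(\|F\|+2\|f(q_0)\|\big).
\end{equation}
By Lemma \ref{lem:noise}, $\|F\|=o_p(\sqrt m)$ uniformly on the set $\{Q\le Q(q_0)\}$. By Lemma \ref{lem:sep}, this set lies in any given ball about $q_0$ with probability tending to one. The minimum is then attained, and every minimizer is a root in that ball. As $\lambda\asymp m$, Theorem \ref{thm:norm} gives the remaining claims.
\end{proof}

\section{Discretization of the diffusion equation}\label{sec:disc}

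In practice a matrix model is fitted to data that are taken to follow \eqref{pde}. The balance between numerical and sampling error was studied for ordinary differential equations by \citet{XMW}. Here we find the leading term of the resulting bias.

Consider the Galerkin scheme with the piecewise linear hat functions $\varphi_0,\dots,\varphi_k$ on $k$ equal subintervals of $[0,1]$. Put $\mathsf V_{ij}=\int\varphi_i\varphi_j$ and $\mathsf S_{ij}=\int\varphi_i'\varphi_j'$, and let $\mathsf e_0,\dots,\mathsf e_k$ be the coordinate vectors. The scheme is the matrix model \eqref{matrix} with
\[
\mathsf C=\mathsf e_0^\top,\qquad \mathsf D=-\mathsf V^{-1}\mathsf S,\qquad \mathsf E=-\mathsf V^{-1}\mathsf e_0\mathsf e_0^\top,\qquad \mathsf F=\mathsf V^{-1}\mathsf e_k .
\]
Write $K_k$, $f_k$, $X_k$ and $Q_k$ for its kernel, regression vector, Jacobian and objective. Let $\hq_k$ minimize $Q_k$ over a fixed compact set $\mathcal C\subset(0,\infty)^2$ with $q_0$ in its interior. Define
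\[
B(t;a)=\frac1{12a}\,\partial_t^2\big(tK(t;a)\big),\qquad \beta_\ell=\I^{-1}X^\top v,
\]
where $v\in\R^m$ has coordinates $b_0\,(B(\cdot;a_0)*\mu_i)(t_{ij})$.

\begin{theorem}\label{thm:disc}
Let Assumption \ref{ass:reg} hold, let the norms $\|\mu_i\|_2$ be uniformly bounded, and let $k=k_\ell\to\infty$. Then $\beta_\ell=O(1)$ and
\begin{equation}\label{bias}
\hq_k=\hq+k^{-2}\big(\beta_\ell+o_p(1)\big).
\end{equation}
For i.i.d.\ errors, $\hq_k$ therefore satisfies \eqref{clt} if $k^4/m\to\infty$. This condition is also necessary when $\liminf\|\beta_\ell\|>0$. The latter holds for one episode with equally spaced readings and any fixed compactly supported curve, provided the fixed horizon $T_1$ is large enough.
\end{theorem}

\begin{lemma}\label{lem:gal}
For each $j\ge0$, uniformly for $a$ in compact subsets of $(0,\infty)$,
\[
\|\partial_a^jB\|_{L^2(0,\infty)}=O(1),\qquad
\big\|\partial_a^j\big(K_k-K+k^{-2}B\big)\big\|_{L^2(0,\infty)}=O(k^{-4}).
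\]
\end{lemma}

\begin{proof}
For $a>0$ the matrix $a\mathsf D+\mathsf E$ has negative eigenvalues, and the transform of $K_k$ at $s\in i\R$ is $\mathsf e_0^\top(s\mathsf V+a\mathsf S+\mathsf e_0\mathsf e_0^\top)^{-1}\mathsf e_k$. That of $-B$ is $s^2\partial_s(1/\Delta)/(12a)$, which is $O(e^{-c|s|^{1/2}})$ by \eqref{decay}. By Plancherel's theorem and Cauchy's estimates, it suffices to prove the case $j=0$ for these transforms in $L^2(i\R)$, uniformly for $a$ in compact subsets of $|\arg a|<\pi/4$.

Let $s\ne0$, $z=\sqrt{s/a}$ and $\chi=z^2/k^2$, so that $\pi/4\le|\arg\chi|\le3\pi/4$. Define $Y_k$ and $\vartheta$ by
\[
Y_k=az\sqrt{1+\chi/12},\qquad \tanh\frac\vartheta2=\frac{z}{2k\sqrt{1+\chi/12}} .
\]
With $A=ak(1-\chi/6)$ we have $A\cosh\vartheta=ak(1+\chi/3)$ and $A\sinh\vartheta=Y_k$. The tridiagonal matrix $s\mathsf V+a\mathsf S$ has off-diagonal entries $-A$, and diagonal entries $2A\cosh\vartheta$, halved at the two ends. Hence $s\mathsf V+a\mathsf S+\mathsf e_0\mathsf e_0^\top$ maps the vector $(\cosh l\vartheta+Y_k^{-1}\sinh l\vartheta)_{l=0}^k$ to $\Delta_k\mathsf e_k$, where
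\[
\Delta_k=\cosh k\vartheta+Y_k\sinh k\vartheta .
\]
So the transform of $K_k$ is $1/\Delta_k$.

For $|s|\le k^{1/2}$, both $k\vartheta$ and $Y_k/a$ equal $z+z^3/(24k^2)+O(|z|^5k^{-4})$. Since $\Delta=\cosh z+az\sinh z$ and $\partial_z=2az\,\partial_s$, Taylor's theorem and \eqref{decay} give
\[
\frac1{\Delta_k}=\frac1\Delta+\frac{s^2}{12ak^2}\,\partial_s\frac1\Delta+O\big(k^{-4}(1+|z|)^6e^{-\Re z}\big).
\]
The remainder is $O(k^{-4})$ in $L^2$.

For $|s|>k^{1/2}$ it is enough to show that $1/\Delta_k$ is negligible. The real part of $\tanh(\vartheta/2)$ is positive, so $\Re\vartheta>0$. Also $\vartheta\sim z/k$ as $\chi\to0$, and $\Re\vartheta\to\log(2+\sqrt3)$ as $\chi\to\infty$. By compactness, $\Re\vartheta\ge c\min(1,|z|/k)$. Next, $Y_k^2=as+s^2/(12k^2)$ is never real, and $Y_k\sim az$ as $s\to0$, so $\Re Y_k>0$ by continuity. Finally $|Y_k|\ge c|s|/k$. Thus \eqref{lower} yields $|1/\Delta_k|\le Ck|s|^{-1}e^{-ck^{1/4}}$ for $|s|>k^{1/2}$, as needed.
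\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Lemma \ref{lem:gal} and the Cauchy--Schwarz inequality give $\|v\|=O(\sqrt m)$, so $\beta_\ell=O(1)$. They also show that $f_k-f$ and its derivatives of each order have norm $O(\sqrt m/k^2)$, locally uniformly in $q$. Hence $\sup_{\mathcal C}|Q_k-Q|=o_p(m)$, and $Q(\hq_k)\le Q(q_0)+o_p(m)$. By \eqref{basic} and Lemmas \ref{lem:sep} and \ref{lem:noise}, $\hq_k\to_pq_0$. In particular $\nabla Q_k(\hq_k)=0$ with probability tending to one.

Since $\nabla Q(\hq)=0$,
\[
\nabla Q_k(\hq)=X_k(\hq)^\top\big(f_k(\hq)-f(\hq)\big)+\big(X_k(\hq)-X(\hq)\big)^\top\big(f(\hq)-f(q_0)-\epsilon\big).
\]
The first term is $-k^{-2}X^\top v+o_p(m/k^2)$, by Lemma \ref{lem:gal} and consistency. The second is $O_p(\sqrt m/k^2)$, by \eqref{ftc} and $\|f(\hq)-f(q_0)\|=O_p(1)$. Again by \eqref{ftc}, $\nabla^2Q_k=\I+o_p(m)$ uniformly on the segment from $\hq$ to $\hq_k$. Integrating along this segment and using $\lambda\asymp m$ proves \eqref{bias}. Multiplying \eqref{bias} by $\I^{1/2}$ gives both statements about \eqref{clt}.

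For one episode with curve $\mu$ and equally spaced readings, the second coordinate of $X^\top v/m$ tends to $(b_0/T_1)\int_0^{T_1}(K*\mu)(B*\mu)\,dt$, with both kernels taken at $a_0$. By \eqref{prod}, the transform of $B$ is that of $K$ multiplied by $s^2(12a_0)^{-1}\sum_j(\alpha_j+s)^{-1}$. Writing $\widehat\mu$ for the Laplace transform of $\mu$, Plancherel's theorem gives
\[
\int_0^\infty(K*\mu)(B*\mu)\,dt
=-\frac1{24\pi a_0}\int_{i\R}\Big(\sum_j\frac{\alpha_j|s|^2}{\alpha_j^2+|s|^2}\Big)\Big|\frac{\widehat\mu(s)}{\Delta(s,a_0)}\Big|^2|ds|<0 .
\]
The limit is therefore nonzero for all large $T_1$, and then $\liminf\|\beta_\ell\|>0$.
\end{proof}

\end{document}
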